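\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{asume}[teo]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\renewcommand{\H}{\mathcal H}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}

\begin{document}
\title[Sharp conditions for the relaxed and inertial NFBM]{Relaxed and Inertial
Nonlinear Forward-Backward with Momentum: Exact Threshold and Square-Summable
Parameter Increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
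In this article, we determine when the relaxed and inertial nonlinear
forward-backward with momentum (NFBM) is guaranteed to find a zero of the sum of
a maximally monotone and a cocoercive operator. For every inertial parameter,
relaxation parameter, and step-size, we give in closed form a threshold for the
Lipschitz constant of the momentum correction. The method converges weakly below
the threshold and fails on a finite-dimensional problem above it. The threshold
is strictly larger than the bound of Rold\'an and Vega whenever inertia or
relaxation is used. We also replace their non-decreasing inertia and constant
relaxation by the requirement that both parameters have square-summable
increments, and we show that this requirement is sharp. As a consequence, any
inertial parameter in $[0,1[$ is compatible with the whole step-size range of
NFBM, and we identify the relaxation parameters for which this holds.
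\end{abstract}
\maketitle

\section{Introduction}
Many problems in convex optimization, game theory, and imaging amount to finding
a zero of $A+C$, where $A$ is maximally monotone and $C$ is $\mu$-cocoercive
\cite{BC}. Morin, Banert, and Giselsson \cite{MBG} introduced for this purpose the
nonlinear forward-backward with momentum (NFBM). It combines a warped resolvent
\cite{BuiC,Gis} with a correction built from a $\zeta$-Lipschitz operator, and it
includes forward-backward (FB), forward-half-reflected-backward (FHRB) \cite{MT},
and several primal-dual methods. With step-size $\gamma$, it converges if
$2\zeta+\gamma/(2\mu)<1$. For forward-reflected-backward, Shehu \cite{Shehu}
showed that the resulting bound $\zeta<1/2$ is tight.

Inertial steps for monotone inclusions go back to \cite{AA}; for FB, see
\cite{AC,LP}. Rold\'an and Vega \cite[Theorem~4.4]{RV} proved the weak convergence
of NFBM with non-decreasing inertial parameters $\alpha_n$ and a constant
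relaxation parameter $\lambda$. Their sufficient condition leaves no room for
inertia as the step-size approaches its limit, and they proposed to look for large
step-sizes that do not restrict it. Pesquet and Rold\'an \cite{PR} later treated
comonotone operators and obtained a better condition in the absence of inertia.
For a related method without momentum, Maul\'en, Rold\'an, and Vega \cite{MRV}
allowed $\alpha_n\searrow\alpha$ with $\sum(\alpha_n-\alpha)<+\infty$. To our
knowledge, \cite{RV} remains the best result for NFBM with inertia and relaxation.

The main contribution of this work is a convergence theorem
(Theorem~\ref{teo:main}) that contains \cite[Theorem~4.4]{RV} and is sharp in two
respects. First, it holds for all $\zeta$ below an explicit number $\zeta^*$, and
convergence fails above $\zeta^*$, for all values of the inertia, the relaxation,
and the step-size (Theorem~\ref{teo:sharp}). For $\lambda\ge1$, the condition reads
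\[
\frac{2\lambda\zeta}{1-\alpha}+\frac{\gamma}{2\mu}
<2-\lambda-\frac{\lambda\alpha(1+\alpha)}{(1-\alpha)^2}.
\]
Second, the inertial and relaxation parameters need not be monotone or even
convergent. It suffices that
\begin{equation}\label{eq:qv}
\sum_{n\in\N}\Delta_n^2<+\infty,\qquad\text{where }\
\Delta_n=|\alpha_{n+1}-\alpha_n|+|\lambda_{n+1}-\lambda_n|.
\end{equation}
This condition is also necessary when $\zeta>0$, only one of the two parameters
varies, and $(\Delta_n)$ is non-increasing (Corollary~\ref{cor:iff}). Under the
additional monotonicity available in the usual applications, we obtain a further
enlarged range.

We use quadratic constraints in the frequency domain, an approach from control
theory \cite{MR} that was applied to optimization in \cite{LRP}. Our use of
cocoercivity between consecutive iterates is a multiplier of Zames--Falb type
\cite{ZF}. Rotations and cycles serve as counterexamples in \cite{CP,GTD,Shehu},
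and multi-frequency orbits in high dimension appear in \cite{KS}.

Section~\ref{sec:pro} states the problem, the algorithm, and the thresholds, and
Section~\ref{sec:pre} contains auxiliary results. Convergence and sharpness are
proved in Section~\ref{sec:main}. Particular cases are discussed in
Section~\ref{sec:pc}, and Section~\ref{sec:conc} concludes.

\section{Problem Statement and Algorithm}\label{sec:pro}
\begin{pro}\label{pro:main}
Let $\H$ be a real Hilbert space and let $S\colon\H\to\H$ be bounded, linear,
self-adjoint, and strongly monotone. Let $A\colon\H\to2^\H$ be maximally monotone
and let $C\colon\H\to\H$ be $\mu$-cocoercive with respect to $S$, where $\mu>0$.
Find a point of $Z=\operatorname{zer}(A+C)$, which is assumed to be nonempty.
\end{pro}

The following method is \cite[Algorithm~2.2]{RV} with variable relaxation.

\begin{algo}\label{algo}
For every $n\in\N$, let $\alpha_n\in[0,1]$, $\lambda_n\in\,]0,2[$, $\gamma_n>0$,
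and $M_n\colon\H\to\H$, and set $T_n=\gamma_nM_n-S$. Given
$(x_0,x_{-1},u_0)\in\H^3$, iterate
\begin{equation}\label{eq:algo}
(\forall n\in\N)\quad\left\lfloor
\begin{aligned}
&y_n=x_n+\alpha_n(x_n-x_{n-1}),\\
&p_{n+1}=(M_n+A)^{-1}(M_ny_n-Cy_n+u_n/\gamma_n),\\
&u_{n+1}=T_np_{n+1}-T_ny_n,\\
&x_{n+1}=(1-\lambda_n)y_n+\lambda_np_{n+1}.
\end{aligned}\right.
\end{equation}
\end{algo}

Let $\alpha\in[0,1[$, $\lambda\in\,]0,2[$, and $g>0$, where $g$ stands for
$\gamma/(2\mu)$. Set
\begin{equation}\label{eq:par}
\begin{gathered}
\omega=\frac{\lambda}{1-\alpha},\qquad
\kappa=2-\lambda-\frac{\lambda\alpha}{1+\alpha},\qquad
\vartheta=\max\{\kappa-1,0\},\\
a=2-\lambda-\frac{\lambda\alpha(1+\alpha)}{(1-\alpha)^2}-g,\qquad
b=\kappa-g(1-\vartheta^2).
\end{gathered}
\end{equation}
Then $a\le b\le\kappa<2$ and $\omega+\kappa=2+2\lambda\alpha^2/(1-\alpha^2)\ge2$.
The threshold is given by the first line that applies in
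\begin{equation}\label{eq:zstar}
\zeta^*(\alpha,\lambda,g)=
\begin{cases}
a/(2\omega),&\text{if $a\le0$ or $a(\omega^2+\kappa^2)\le2b\omega^2$},\\
b/(2\kappa),&\text{if $b(\omega^2+\kappa^2)\le2a\kappa^2$},\\[2pt]
\dfrac{\sqrt{(b-a)(a\kappa^2-b\omega^2)}}{\kappa^2-\omega^2},&\text{otherwise}.
\end{cases}
\end{equation}
The first line applies whenever $\omega\ge\kappa$, in particular when
$\lambda\ge1$. When the operators $-T_n$ are monotone, we use instead
\begin{equation}\label{eq:zsharp}
\zeta^\sharp(\alpha,\lambda,g)=
\begin{cases}
\sqrt{ab}/(\omega+\kappa),&\text{if $a>0$ and $\omega b>\kappa a$},\\
\zeta^*(\alpha,\lambda,g),&\text{otherwise}.
\end{cases}
\end{equation}

\section{Notation and Preliminaries}\label{sec:pre}
Our notation follows \cite{BC}. An operator $T$ is cocoercive or Lipschitz with
respect to $S$ if $S^{-1}T$ has that property for the scalar product
$\scal{S\cdot}{\cdot}$. Passing to this scalar product and replacing
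$(A,C,M_n,T_n,u_n)$ by their images under $S^{-1}$ preserves \eqref{eq:algo},
monotonicity, and the weak topology. Hence \emph{we take $S=\id$ in all proofs}.
We write
\[
g_n=\frac{\gamma_n}{2\mu},\qquad v_n=x_n-x_{n-1},\qquad
d_n=p_{n+1}-y_n=\frac{v_{n+1}-\alpha_nv_n}{\lambda_n}.
\]
A subscript $n$ on a function of $(\alpha,\lambda,g)$ means evaluation at
$(\alpha_n,\lambda_n,g_n)$. If $T_n$ has a Lipschitz constant less than $1$, then
$(M_n+A)^{-1}$ is single-valued with full domain \cite[Proposition~3.1]{MBG}.
Given the third line of \eqref{eq:algo}, the second is then equivalent to
\begin{equation}\label{eq:incl}
u_n-u_{n+1}-d_n-\gamma_nCy_n\in\gamma_nAp_{n+1}.
\end{equation}

We first give a variational description of the thresholds.

\begin{lem}\label{lem:thr}
Suppose that $a>0$. Let $(\Theta,\nu)$ be either $(\zeta^*,0)$ or
$\big(\zeta^\sharp,\max\{\omega b-\kappa a,0\}/(a+b)\big)$. Then $0\le\nu<\omega$ and
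\begin{equation}\label{eq:maxmin}
\Theta^2=\max_{\sigma>0}\,\min\big\{a\sigma-(\omega-\nu)^2\sigma^2,\;
b\sigma-(\kappa+\nu)^2\sigma^2\big\}.
\end{equation}
The maximizer $\sigma$ is unique, and $\Theta$, $\nu$, $\sigma$ are continuous
functions of $(\alpha,\lambda,g)$ on $\{a>0\}$. Moreover,
\begin{equation}\label{eq:bounds}
\frac{a}{2\max\{\omega,\kappa\}}\le\zeta^*\le\zeta^\sharp\le
\frac{\sqrt{ab}}{\omega+\kappa}.
\end{equation}
\end{lem}
\begin{proof}
Call the two parabolas $F_0$ and $F_1$. Their minimum is strictly concave,
positive for small $\sigma$, and negative for $\sigma>b/\kappa^2$. Hence the
maximizer is unique, and both it and the maximum depend continuously on the
parameters.

Let $\nu=0$. If $\omega\ge\kappa$, then $F_0\le F_1$ and the maximum is
$a^2/(4\omega^2)$. If $\omega<\kappa$, the minimum equals $F_0$ to the left of
$\bar\sigma=(b-a)/(\kappa^2-\omega^2)$ and $F_1$ to the right. The maximizer is
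$a/(2\omega^2)$ if this number is at most $\bar\sigma$, it is $b/(2\kappa^2)$ if
this number is at least $\bar\sigma$, and it is $\bar\sigma$ otherwise. These are
the three lines of \eqref{eq:zstar}.

If $\nu>0$, then $(\omega-\nu,\kappa+\nu)=\frac{\omega+\kappa}{a+b}(a,b)$. At
$\sigma=(a+b)/(\omega+\kappa)^2$ we have $F_0=F_1=ab/(\omega+\kappa)^2$ and
$F_0'\ge0\ge F_1'$. This proves \eqref{eq:maxmin}.

The lower bound in \eqref{eq:bounds} follows from $b\ge a$. Finally, for $\nu=0$,
the Cauchy--Schwarz inequality gives
$ab\sigma^2\ge(\Theta^2+\omega^2\sigma^2)(\kappa^2\sigma^2+\Theta^2)
\ge\Theta^2\sigma^2(\omega+\kappa)^2$, which yields the remaining inequalities.
\end{proof}

The next lemma is a standard localization argument. By a \emph{form} we mean a map
$q\colon\H^6\to\R\colon e\mapsto\sum_{i,j}B_{ij}\scal{e_i}{e_j}$, where $B$ is a
real symmetric matrix, and $|q|$ is the spectral norm of $B$. For
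$w\in\ell^2(\mathbb Z;\H^2)$, set $\bar w_n=(w_{n-1},w_n,w_{n+1})\in\H^6$.

\begin{lem}\label{lem:loc}
Let $(q_n)$ and $(q_n')$ be bounded sequences of forms with $|q_{n+1}-q_n|\to0$
and $|q_n'-q_n|\to0$, and let $\epsilon>0$. Suppose that
$\sum_nq_j(\bar w_n)\ge2\epsilon\|w\|^2$ for every large $j$ and every $w$. Then,
for every large $N$, we have $\sum_{n\ge N-1}q'_n(\bar w_n)\ge\epsilon\|w\|^2$
whenever $w_n=0$ for $n<N$.
\end{lem}
\begin{proof}
Let $K$ bound the norms of all the forms. Fix $L\ge3$, and let $w^j$ equal $w$ on
$\{j,\dots,j+L-1\}$ and zero elsewhere. For a given $n$, we have
$\bar w^j_n=\bar w_n$ for the $L-2$ indices $n-L+2\le j\le n-1$. For at most four
other indices $\bar w_n^j$ is nonzero, with norm at most $\|\bar w_n\|$. Apply the
hypothesis to $(q_j,w^j)$ and sum over $j$. Since $\sum_n\|\bar w_n\|^2=3\|w\|^2$,
we obtain, for large $N$,
\[
2\epsilon L\|w\|^2\le L\sum_{n\ge N-1}q_n'(\bar w_n)+3(6K+L\delta)\|w\|^2,\qquad
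\delta=\sup_{n\ge N-1,\ |j-n|\le L}|q_j-q_n'|.
\]
It remains to choose $L\ge36K/\epsilon$ and then $N$ such that $\delta\le\epsilon/6$.
\end{proof}

\begin{lem}\label{lem:T}
Let $\dim\H\ge2$ and $\|u\|\le\zeta\|d\|$. There is a linear operator $T$ with
$\|T\|\le\zeta$ and $Td=u$, such that $-T$ is monotone if $\scal ud\le0$.
\end{lem}
\begin{proof}
If $d=0$, take $T=0$. Otherwise, identify a plane containing $d$ and $u$ with
$\CC$. Project onto this plane and multiply by $u/d$.
\end{proof}

\section{Sharp Conditions for the Relaxed and Inertial NFBM}\label{sec:main}
This section has three parts. We prove convergence, then the exactness of the
threshold, and then the necessity of \eqref{eq:qv}.

\subsection{Convergence of Algorithm~\ref{algo}}
\begin{asume}\label{as}
The sequence $(\gamma_n)$ lies in
$[\underline\gamma,\overline\gamma]\subset\,]0,+\infty[$, and each $T_n$ is
$\zeta_n$-Lipschitz with respect to $S$, with $\zeta_n\in[0,1[$. Moreover,
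$\inf\lambda_n>0$, $\limsup\alpha_n<1$, \eqref{eq:qv} holds, and one of the
following is satisfied.
\begin{itemize}
\item[(i)] $\gamma_{n+1}-\gamma_n\to0$ and $\liminf(\zeta_n^*-\zeta_n)>0$.
\item[(ii)] $\gamma_{n+1}-\gamma_n\to0$, every $-T_n$ is monotone, and
$\liminf(\zeta_n^\sharp-\zeta_n)>0$.
\item[(iii)] $\lambda_n\equiv\lambda$, $\rho_n\ge0$ for large $n$, and
$\liminf(\eta_n-\xi_{n+1})>0$, where $l=|1-\lambda|$,
\begin{gather*}
\pi_n=\begin{cases}(1+l)\zeta_n,&\text{if $\lambda\ge1$ and $-T_n$ is monotone},\\
(1+3l)\zeta_n,&\text{otherwise},\end{cases}\qquad
\rho_n=2-\lambda-g_n-l\zeta_{n-1}-\pi_n,\\
\eta_n=(1-\alpha_n)\frac{\rho_n}\lambda-\lambda\zeta_{n-1},\qquad
\xi_n=\alpha_n(1+\alpha_n)+\alpha_n(1-\alpha_n)\frac{\rho_n}\lambda.
\end{gather*}
\end{itemize}
\end{asume}

Conditions (i) and (ii) are the new ones. Condition (iii) is the inequality of
\cite[Theorem~4.4]{RV}, without the monotonicity requirements on $(\alpha_n)$ and
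$(\xi_n)$. We include it because it also covers rapidly varying step-sizes.

We begin with a scalar inequality for constant parameters. For $z\in\CC$ with
$|z|=1$ and $z\ne1$, set $s=|z-1|^2$, $D=|z-\alpha|^2=(1-\alpha)^2+\alpha s$, and
\[
Y=\frac{\lambda((1+\alpha)z-\alpha)}{(z-1)(z-\alpha)}
=\omega\Big(\frac1{z-1}-\frac{\alpha^2}{z-\alpha}\Big),\qquad G=1+Y,
\]
\[
H=(z-1)G=z-1+\lambda(1+\alpha)+\frac{\lambda\alpha^2}{z-\alpha}.
\]
Since $2\re\frac1{z-1}=-1$ and $2\re\frac{\alpha}{z-\alpha}=\frac{1-\alpha^2}D-1$,
we have
\begin{equation}\label{eq:id}
\begin{aligned}
R&:=2\re G=2-\lambda-\frac{\lambda\alpha(1+\alpha)}D,&
2\re H&=-s+\lambda(2+\alpha)+\frac{\lambda\alpha(1-\alpha^2)}D,\\
W&:=s|Y|^2=\lambda^2(1+\alpha)+\frac{\lambda^2\alpha(1+\alpha-\alpha^2)}D,&
|H|^2&=s(R-1)+W.
\end{aligned}
\end{equation}
Finally, set
\[
h=\frac{\vartheta}{2(1-\vartheta)},\qquad
\chi=\frac{|1-hsY|^2}{1+hs}=1+\frac{hs(1-R+hW)}{1+hs}.
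\]

\begin{prop}\label{prop:freq}
Suppose that $a>0$ and let $(\Theta,\nu,\sigma)$ be as in Lemma~\ref{lem:thr}. Then
\[
\Phi:=R-g\chi-\sigma|H-\nu|^2\ge\Theta^2/\sigma.
\]
\end{prop}
\begin{proof}
By \eqref{eq:id}, $\Phi$ extends to a continuous function of $s\in[0,4]$. At $s=0$
we have $(R,H,\chi)=(a+g,\omega,1)$. At $s=4$ we have
$(R,H,W)=(\kappa,-\kappa,(2-\kappa)^2)$ and $\chi=1-\vartheta^2$. Hence
$\Phi(0)=a-\sigma(\omega-\nu)^2$ and $\Phi(4)=b-\sigma(\kappa+\nu)^2$. Both are at
least $\Theta^2/\sigma$ by \eqref{eq:maxmin}. It therefore suffices to show that
$-|H-\nu|^2$ and $R-g\chi$ lie above their chords on $[0,4]$.

By \eqref{eq:id}, $|H-\nu|^2$ is an affine function of $s$ plus $1/D$ times
\[
\lambda(1+\alpha)(1-\alpha)^2+\lambda^2\alpha(1+\alpha-\alpha^2)
-\nu\lambda\alpha(1-\alpha^2)\ge
\lambda\big((1+\alpha)(1-\alpha)^2-\lambda\alpha^3\big),
\]
where we used $\nu\le\omega$. The right-hand side is positive, because $a>0$ gives
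$2\lambda\alpha^2\le\lambda\alpha(1+\alpha)<2(1-\alpha)^2$. Thus $|H-\nu|^2$ is
convex in $s$.

If $\vartheta=0$, then $\chi=1$ and $R$ is concave, so we are done. Let
$\vartheta>0$, so that $\lambda<1$. Set
\[
\ell=\frac{\lambda}{(1-\alpha)^2},\qquad
m=h\lambda=\frac{\vartheta(1+\alpha)}{2(1+2\alpha)}.
\]
The function $P=1-R+hW$ is a constant plus $\beta/D$, with
$0\le\beta\le\lambda\alpha(1+\alpha)(1+m)$. Also,
$hP(4)=-\vartheta^2(1+4h)/4$ and $P(s)-P(4)=\alpha\beta(4-s)/((1+\alpha)^2D)$.
It follows that $R-g\chi$ minus its chord equals
\[
\frac{s(4-s)}{(1+\alpha)^2D}\Big[\ell\alpha^3(1+\alpha)
-\frac{gh}{1+hs}\Big(\alpha\beta-\frac{\vartheta^2(1+\alpha)^2D}4\Big)\Big].
\]
Since $g<2$ and $hD\ge m/\ell$, the bracket is non-negative provided that
\begin{equation}\label{eq:elem}
2m(1+m)\alpha^2\le\ell\alpha^3+\frac{m\vartheta^2(1+\alpha)}{2\ell}.
\end{equation}
If $\vartheta\le\alpha/(1+\alpha)$, then $2h\le\alpha$. Hence
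$2m(1+m)\le\alpha\lambda(1+\alpha/2)\le\ell\alpha$, and \eqref{eq:elem} holds.
Now let $\vartheta>\alpha/(1+\alpha)$. By the arithmetic-geometric mean
inequality, \eqref{eq:elem} follows from
$2m(1+m)^2\alpha\le\vartheta^2(1+\alpha)$, that is, from
\[
\frac{\vartheta}{(1+m)^2}\ge t:=\frac{\alpha}{1+2\alpha}.
\]
For fixed $\alpha$, the left-hand side increases with $\vartheta$, since $m<1$ is
proportional to $\vartheta$. At $\vartheta=\alpha/(1+\alpha)$ it equals
$t/((1-t)(1+t/2)^2)\ge t$.
\end{proof}

Fix $x\in Z$, and set $c_n=2\mu(Cy_n-Cx)$ and $\varphi_n=\|x_n-x\|^2$. We call
\emph{admissible} any sequences that satisfy the first and last lines of
\eqref{eq:algo} and, for every $n\in\N$,
\begin{gather}
\scal{d_n+u_{n+1}-u_n+g_nc_n}{p_{n+1}-x}\le0,\label{eq:adm1}\\
\|u_{n+1}\|\le\zeta_n\|d_n\|,\qquad
\scal{u_{n+1}}{d_n}\le0\ \text{ if $-T_n$ is monotone}.\label{eq:adm2}
\end{gather}
By \eqref{eq:incl} and the monotonicity of $A$, Algorithm~\ref{algo} generates
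admissible sequences. For any admissible sequences, cocoercivity gives
\begin{equation}\label{eq:coco}
\|c_n\|^2\le2\scal{c_n}{y_n-x},\qquad
\|c_n-c_{n-1}\|^2\le2\scal{c_n-c_{n-1}}{y_n-y_{n-1}}.
\end{equation}

\begin{prop}\label{prop:en}
Under Assumption~\ref{as}, define, for large $n$, $\tau_n=\alpha_n/(1-\alpha_n)$ and
\begin{align*}
E_n&=\varphi_n+\tau_n(\varphi_n-\varphi_{n-1})+2\omega_n\scal{u_n}{p_n-x},\\
Q_n&=(2-\lambda_n)\|d_n\|^2-\frac{\alpha_n(1+\alpha_n)}{\lambda_n}\|v_n\|^2
-2\scal{u_n}{p_{n+1}-p_n}+g_n\big(2\scal{c_n}{d_n}+\|c_n\|^2\big),\\
e_n&=(\tau_{n+1}-\tau_n)(\varphi_{n+1}-\varphi_n)
+2(\omega_{n+1}-\omega_n)\scal{u_{n+1}}{p_{n+1}-x}.
\end{align*}
Then $\liminf\kappa_n>0$, and there exist $N_0\ge2$, $\epsilon>0$, and $K>0$ such
that the following hold for all admissible sequences.
\begin{enumerate}
\item For every $n\ge N_0$,
\begin{equation}\label{eq:en}
E_{n+1}-E_n+\omega_nQ_n\le e_n,\qquad
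|e_n|\le K\Delta_n(\|v_n\|+\|v_{n+1}\|)\max_{j\le n+1}\|x_j-x\|.
\end{equation}
\item If $\sum_n\varphi_n<+\infty$, then
\begin{equation}\label{eq:coer}
\sum_{n\ge N_0}\omega_nQ_n\ge\epsilon\sum_{n\ge N_0}\|v_n\|^2
-K\max_{j\le N_0+1}\varphi_j.
\end{equation}
\end{enumerate}
\end{prop}
\begin{proof}
In cases (i) and (ii), $a_n>0$ for large $n$. By \eqref{eq:bounds} and
$b\le\kappa$, we have $(\zeta_n^\sharp)^2\le a_n/(4\omega_n)$, whence
$\liminf\kappa_n\ge\liminf a_n>0$. In case (iii), for large $n$,
$\eta_n-\xi_{n+1}\le(2-\lambda)/\lambda-\alpha_{n+1}\le\kappa_{n+1}/\lambda$.
This proves the first claim.

(1) We have $x_{n+1}=y_n+\lambda_nd_n$ and
$\|y_n-x\|^2=(1+\alpha_n)\varphi_n-\alpha_n\varphi_{n-1}+\alpha_n(1+\alpha_n)\|v_n\|^2$.
Therefore
\[
2\lambda_n\scal{d_n}{p_{n+1}-x}=\varphi_{n+1}-\varphi_n
-\alpha_n(\varphi_n-\varphi_{n-1})+\lambda_n(2-\lambda_n)\|d_n\|^2
-\alpha_n(1+\alpha_n)\|v_n\|^2.
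\]
Moreover, $2\scal{c_n}{p_{n+1}-x}\ge2\scal{c_n}{d_n}+\|c_n\|^2$ by
\eqref{eq:coco}, and
\[
\scal{u_{n+1}-u_n}{p_{n+1}-x}=\scal{u_{n+1}}{p_{n+1}-x}-\scal{u_n}{p_n-x}
-\scal{u_n}{p_{n+1}-p_n}.
\]
Inserting these relations in \eqref{eq:adm1} multiplied by $2\omega_n$ gives the
first inequality. The second follows from $\|u_{n+1}\|\le\|d_n\|$ and the bounds
on $\alpha_n$ and $\lambda_n$.

(2) \emph{Cases (i) and (ii).} Take $(\Theta_n,\nu_n,\sigma_n)$ from
Lemma~\ref{lem:thr}, with $\Theta=\zeta^*$ in case (i) and $\Theta=\zeta^\sharp$
in case (ii). The points $(\alpha_n,\lambda_n,g_n)$ eventually lie in a compact
subset of $\{a>0\}$, and their increments tend to zero. Hence $\Theta_n$, $\nu_n$,
$\sigma_n$, $1/\sigma_n$, and $h_n$ are bounded, and their increments tend to
zero. In particular, there is $\delta>0$ such that
$\zeta_{n-1}^2\le\Theta_n^2-\delta$ for large $n$. By \eqref{eq:adm2} and Young's
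inequality,
\begin{align*}
2\scal{u_n}{p_{n+1}-p_n}&\le2\scal{u_n}{p_{n+1}-p_n-\nu_nd_{n-1}}\\
&\le\frac{\Theta_n^2-\delta}{\sigma_n}\|d_{n-1}\|^2
+\sigma_n\|p_{n+1}-p_n-\nu_nd_{n-1}\|^2.
\end{align*}
Together with \eqref{eq:coco}, this yields
\begin{equation}\label{eq:form}
\begin{aligned}
Q_n\ge{}&(2-\lambda_n)\|d_n\|^2-\frac{\alpha_n(1+\alpha_n)}{\lambda_n}\|v_n\|^2
-\frac{\Theta_n^2-\delta}{\sigma_n}\|d_{n-1}\|^2\\
&-\sigma_n\|p_{n+1}-p_n-\nu_nd_{n-1}\|^2+g_n\big(2\scal{c_n}{d_n}+\|c_n\|^2\big)\\
&+g_nh_n\big(\|c_n-c_{n-1}\|^2-2\scal{c_n-c_{n-1}}{y_n-y_{n-1}}\big).
\end{aligned}
\end{equation}
Here $y_n-y_{n-1}=(1+\alpha_n)v_n-\alpha_{n-1}v_{n-1}$ and
$p_{n+1}-p_n=y_n-y_{n-1}+d_n-d_{n-1}$. Thus $\omega_n$ times the right-hand side
of \eqref{eq:form} is a form $q_n'(\bar w_n)$ in $w_n=(v_n,c_n)$. Let $q_n$ be
obtained from $q_n'$ by replacing $(\alpha_{n-1},\lambda_{n-1})$ with
$(\alpha_n,\lambda_n)$. These forms are bounded, $|q_{n+1}-q_n|\to0$, and
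$|q_n'-q_n|\to0$.

Fix a large $j$ and omit this index from the parameters. Given any
$w=(v,c)\in\ell^2(\mathbb Z;\H^2)$, write $w_n=\int z^n\hat w(z)$ in the
complexification of $\H^2$, where the integral is taken with respect to normalized
arc length on the unit circle. Set $\hat d=(z-\alpha)\hat v/\lambda$. The
expressions that stand for $d_n$, $y_n-y_{n-1}$, and $p_{n+1}-p_n-\nu d_{n-1}$ in
$q_j(\bar w_n)$ have transforms $\hat d$, $(1-\bar z)Y\hat d$, and
$\bar z(H-\nu)\hat d$. By Parseval's identity, after completing the square in
$\hat c$,
\[
\sum_nq_j(\bar w_n)=\omega\int\Big[\Big(\Phi-\frac{\Theta^2-\delta}\sigma\Big)
\|\hat d\|^2+g(1+hs)\Big\|\hat c+\frac{1-hsY}{1+hs}\hat d\Big\|^2\Big].
\]
By Proposition~\ref{prop:freq}, the coefficient of $\|\hat d\|^2$ is at least
$\delta/\sigma$. Moreover, $\|\hat d\|\ge\|\hat v\|/\omega$,
$g\ge\underline\gamma/(2\mu)$, and $sY$ is bounded uniformly in $j$ and $z$. Hence
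the sum is at least $2\epsilon\|w\|^2$, with $\epsilon>0$ independent of $j$.

Now take $N_0$ large and apply Lemma~\ref{lem:loc} to $(v_n,c_n)_{n\ge N_0}$
extended by zero. This sequence is square-summable, since $\|c_n\|\le2\|y_n-x\|$.
The truncation only affects the terms $n=N_0-1$ and $n=N_0$, which are bounded by
a multiple of $\max_{j\le N_0+1}\varphi_j$. This proves \eqref{eq:coer}.

\emph{Case (iii).} Here we use the estimates of \cite[Proposition~4.2]{RV}. Since
$p_{n+1}-p_n=v_{n+1}+(1-\lambda)(d_n-d_{n-1})$, \eqref{eq:adm2} gives
\[
2\scal{u_n}{p_{n+1}-p_n}\le\zeta_{n-1}\|v_{n+1}\|^2+l\zeta_{n-1}\|d_n\|^2
+\pi_{n-1}\|d_{n-1}\|^2.
\]
Also, $2\scal{c_n}{d_n}+\|c_n\|^2\ge-\|d_n\|^2$ and
$\lambda^2\|d_n\|^2\ge(1-\alpha_n)(\|v_{n+1}\|^2-\alpha_n\|v_n\|^2)$. Setting
$\Pi_n=\xi_n\|v_n\|^2+\lambda\pi_{n-1}\|d_{n-1}\|^2$, we obtain, for large $n$,
\[
\lambda Q_n\ge(\eta_n-\xi_{n+1})\|v_{n+1}\|^2+\Pi_{n+1}-\Pi_n.
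\]
Multiply by $1+\tau_n=\omega_n/\lambda$ and sum over $n\ge N_0$. The terms in
$\Pi$ contribute $-(1+\tau_{N_0})\Pi_{N_0}-\sum_{n\ge N_0}(\tau_{n+1}-\tau_n)\Pi_{n+1}$.
Since $\tau_{n+1}-\tau_n\to0$ and $\Pi_{n+1}$ is bounded by a multiple of
$\|v_n\|^2+\|v_{n+1}\|^2$, \eqref{eq:coer} holds for large $N_0$.
\end{proof}

We can now prove the main result. Since \eqref{eq:coer} only applies to
square-summable sequences, we apply it to runs that follow the algorithm up to a
given iteration and are then driven to $x$.

\begin{teo}\label{teo:main}
In the context of Problem~\ref{pro:main} and Assumption~\ref{as}, let $(x_n)$ be
generated by Algorithm~\ref{algo} from any $(x_0,x_{-1},u_0)\in\H^3$. Then
$\sum_n\|x_{n+1}-x_n\|^2<+\infty$ and $(x_n)$ converges weakly to a point in $Z$.
\end{teo}
\begin{proof}
Fix $x\in Z$ and let $N_0$, $\epsilon$, $K$ be given by
Proposition~\ref{prop:en}. For $N>N_0+1$, define a modified run, marked by a
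tilde, as follows. Keep $x_n$, $p_n$, $u_n$ for $n\le N$. For $n\ge N$, set
$\tilde p_{n+1}=x$ and $\tilde u_{n+1}=0$, and use the first and last lines of
\eqref{eq:algo}. This run is admissible, and
\begin{equation}\label{eq:tail}
(\forall n\ge N)\quad\tilde x_{n+1}-x=(1-\lambda_n)
\big((1+\alpha_n)(\tilde x_n-x)-\alpha_n(\tilde x_{n-1}-x)\big).
\end{equation}

We first show that it converges geometrically, by the usual argument for slowly
varying systems \cite{Des}. Let $\Lambda_n$ be the $2\times2$ companion matrix of
\eqref{eq:tail}. Its characteristic polynomial equals $\lambda_n$ at $1$ and
$(1+\alpha_n)\kappa_n$ at $-1$, and its constant term has modulus at most
$\alpha_n$. By the Schur--Cohn test and compactness, the spectral radius of
$\Lambda_n$ is at most some $\varrho<1$ for large $n$. Unitary triangularization
gives $\|\Lambda_n^L\|\le\varrho^L+L\varrho^{L-1}\|\Lambda_n\|\le1/4$ for a fixed
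large $L$. Since $\Lambda_{n+1}-\Lambda_n\to0$, we get
$\|\Lambda_{n+L-1}\cdots\Lambda_n\|\le1/2$ for large $n$. Hence
$\sum_n\tilde\varphi_n<+\infty$ and $\tilde E_n\to0$.

Set $V_N=(\sum_{n\ge N_0}\|\tilde v_n\|^2)^{1/2}<+\infty$ and
$X_N=\max_{n\le N}\|x_n-x\|$. For $n\ge N$ we have
$\tilde x_n-x=-\tilde d_n-\alpha_n\tilde v_n$. Thus there is $K_1>0$, independent
of $N$, such that
\begin{equation}\label{eq:XV}
\|x_N-x\|\le K_1V_N,\qquad\sup_n\|\tilde x_n-x\|\le\max\{X_N,K_1V_N\}.
\end{equation}
By \eqref{eq:qv}, we can fix $N_1>N_0+1$ with
$2KK_1(\sum_{n\ge N_1}\Delta_n^2)^{1/2}\le\epsilon/2$. For $N>N_1$, the quantities
$\tilde E_{N_0}$, $\max_{j\le N_0+1}\tilde\varphi_j$, and
$(\tilde e_n)_{N_0\le n<N_1}$ do not depend on $N$. Sum \eqref{eq:en} over
$n\ge N_0$, and use \eqref{eq:coer}, \eqref{eq:XV}, and the Cauchy--Schwarz
inequality. We find $K_2$ such that
\begin{equation}\label{eq:V}
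(\forall N>N_1)\quad V_N^2\le K_2+\tfrac12V_N\max\{X_N/K_1,V_N\}.
\end{equation}
If $N>N_1$ and $X_N=\|x_N-x\|$, then \eqref{eq:XV} and \eqref{eq:V} give
$V_N^2\le2K_2$, so that $X_N\le K_1\sqrt{2K_2}$. Therefore $(x_n)$ is bounded. By
\eqref{eq:V}, $(V_N)$ is bounded as well, whence $\sum_n\|v_n\|^2<+\infty$.

Return to the original run. The sequences $(d_n)$, $(u_n)$, and $(p_{n+1}-p_n)$
are square-summable. Hence the negative part of $Q_n$ is summable, and $(e_n)$ is
summable by \eqref{eq:qv}. Since $(E_n)$ is bounded, \eqref{eq:en} shows that it
converges. As $E_n-\varphi_n\to0$, the sequence $(\|x_n-x\|)$ converges, for every
$x\in Z$. Finally, $p_{n+1}-x_n\to0$ and, by \eqref{eq:incl},
\[
(A+C)p_{n+1}\ni(u_n-u_{n+1}-d_n)/\gamma_n+Cp_{n+1}-Cy_n\to0.
\]
The operator $A+C$ is maximally monotone, so its graph is sequentially
weak-strong closed \cite[Corollary~25.5 and Proposition~20.38]{BC}. Thus every
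weak cluster point of $(x_n)$ lies in $Z$, and Opial's lemma \cite[Lemma~2.47]{BC}
concludes the proof.
\end{proof}

\begin{rem}\label{rem:comp}
(1) Theorem~\ref{teo:main} contains \cite[Theorem~4.4]{RV}. Indeed, an eventually
non-decreasing $(\alpha_n)$ and a constant $\lambda$ satisfy \eqref{eq:qv}, and
(iii) forces $\limsup\alpha_n<1$ because $\eta_n\le2(1-\alpha_n)/\lambda$.

(2) For constant parameters, (iii) reads $\zeta<a/(1+\omega^2+4l)$, with $2l$ in
place of $4l$ if $\lambda\ge1$ and the operators $-T_n$ are monotone. Unless
$(\alpha,\lambda)=(0,1)$, this denominator exceeds $2\max\{\omega,\kappa\}$. For
$\lambda<1$, this uses $\kappa\le1+l$ and $\omega\ge1-l$. By \eqref{eq:bounds},
when $a>0$ the bound of \cite{RV} is then strictly smaller than $\zeta^*$.

(3) For $\alpha=0$ and monotone $A$, the descent estimate of
\cite[Proposition~3.8]{PR} requires $\zeta<a/(2+2l)$, or $\zeta<a/2$ if
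$\lambda\ge1$ and $-T_n$ is monotone. For $\lambda\ge1$ these are the values of
$\zeta^*$ and $\zeta^\sharp$ at $\alpha=0$. For $\lambda<1$ we have $b>a$ and
$\omega<\kappa=1+l$, so $\zeta^*$ is strictly larger by \eqref{eq:maxmin}.
\end{rem}

\subsection{Exactness of the threshold}
We regard $\CC$ as a real Hilbert space.

\begin{teo}\label{teo:sharp}
Let $\alpha\in[0,1[$, $\lambda\in\,]0,2[$, $\gamma>0$, $\mu>0$, and
$\zeta\in[0,1[$, with $\zeta>\zeta^*(\alpha,\lambda,\gamma/(2\mu))$. There exist a
finite-dimensional instance of Problem~\ref{pro:main} with $S=\id$, linear
operators $M_n$ with $\|T_n\|\le\zeta$, and initial points such that
Algorithm~\ref{algo} with the constant parameters $(\alpha,\lambda,\gamma)$ does
not converge. If $a>0$, $\omega<\kappa$, and $\zeta>\zeta^\sharp$, the operators
$-T_n$ can be taken monotone.
\end{teo}
\begin{proof}
Let $t\in\R$, and let $|z|=1$ with $z\ne1$ and $GY\ne0$. In $\CC$, set
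\[
d_n=z^n,\quad y_n=Yz^n,\quad p_{n+1}=Gz^n,\quad x_{n+1}=(Y+\lambda)z^n,\quad
u_{n+1}=tz^n.
\]
Since $Y+\lambda=\lambda z^2/((z-1)(z-\alpha))$, the first and last lines of
\eqref{eq:algo} hold and $(x_n)$ does not converge. Let $C$ be multiplication by
$(1-G\bar Y/|GY|)/(2\mu)$. It is $\mu$-cocoercive because $2\mu C-\id$ is an
isometry. The left-hand side of \eqref{eq:incl} is
\[
r_n=\big(t(\bar z-1)-1-gY+gG|Y|/|G|\big)z^n.
\]
Using $2\re(Y\bar G)=|G|^2+|Y|^2-1$, we find
\[
\psi(z,t):=2\scal{r_n}{p_{n+1}}=2t\re H-R+g\big(1-(|G|-|Y|)^2\big).
\]
As $z\to1$, we have $|G|-|Y|=(R-1)/(|G|+|Y|)\to0$. At $z=-1$, we have
$G=\kappa/2$ and $Y=\kappa/2-1$. Therefore
\begin{equation}\label{eq:psi}
\lim_{z\to1}\psi(z,t)=2t\omega-a,\qquad
\psi(-1,t)=-2t\kappa-b\quad\text{if }\kappa>1.
\end{equation}

Suppose that the first line of \eqref{eq:zstar} applies. Take $t=\zeta$ and $z$
close to $1$, so that $\psi>0$. Then multiplication by $r_0/(\gamma G)$ is a
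maximally monotone operator $A$, $0\in Z$, and \eqref{eq:incl} holds with
$T_n=t\,\id$. In all other cases $\omega<\kappa$, so $\kappa>1$. If the second
line applies, the same argument works with $z=-1$ and $t=-\zeta$.

For the remaining cases we combine many frequencies. Let $t_0>0>t_1$ satisfy
\begin{equation}\label{eq:signs}
\psi_0:=2t_0\omega-a<0<\psi_1:=-2t_1\kappa-b.
\end{equation}
Let $L\ge1$, $\beta_0=1$, and $\beta_j=2(1-j/(L+1))$ for $1\le j\le L$. Then
$\sum_{j=1}^L\beta_j=L$, and the Fej\'er kernel $\sum_{j=0}^L\beta_j\cos j\phi$ is
non-negative. For small $\theta>0$, take in $\CC^{2L+1}$ the direct sum of the
above sequences and operators $C$ over the pairs
\[
(z,t)=(e^{ij\theta},t_0),\ 1\le j\le L,\qquad
(z,t)=(-e^{ij\theta},t_1),\ 0\le j\le L,
\]
where the sequences of each pair are multiplied by $(\beta_j/|\psi(z,t)|)^{1/2}$.
By \eqref{eq:psi}, $\psi$ is negative on the first group and positive on the
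second. Hence $2\scal{r_n}{p_{n+1}}=(L+1)-L=1$ and, for every $k\in\N$,
\begin{align*}
2\scal{r_{n+k}-r_n}{p_{n+k+1}-p_{n+1}}
&=\sum_{j=0}^L\beta_j\big(|1-(-1)^ke^{ijk\theta}|^2-|1-e^{ijk\theta}|^2\big)\\
&=2\big(1-(-1)^k\big)\sum_{j=0}^L\beta_j\cos jk\theta\ge0.
\end{align*}
Thus $\{(p_{n+1},r_n/\gamma)\}_{n\in\N}\cup\{(0,0)\}$ is monotone, so it lies in
the graph of a maximally monotone operator $A$ \cite[Theorem~20.21]{BC}. Then
$0\in Z$ and \eqref{eq:incl} holds.

The numbers $\|d_n\|$, $\|u_{n+1}\|$, and $\scal{u_{n+1}}{d_n}$ do not depend on
$n$. As $\theta\to0$, the contributions of the two groups to $\|d_n\|^2$ tend to
$L/|\psi_0|$ and $(L+1)/\psi_1$. Consequently,
\[
\lim_{L\to\infty}\lim_{\theta\to0}\frac{\|u_{n+1}\|^2}{\|d_n\|^2}
=\Gamma:=\frac{t_0^2\psi_1-t_1^2\psi_0}{\psi_1-\psi_0},\qquad
\lim_{\theta\to0}\scal{u_{n+1}}{d_n}
=L\,\frac{t_0\psi_1-t_1\psi_0}{|\psi_0|\psi_1}+\frac{t_1}{\psi_1}.
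\]
If $\zeta^2>\Gamma$, we choose $L$ large and then $\theta$ small.
Lemma~\ref{lem:T} provides $T_n$ with $\|T_n\|\le\zeta$ and $T_nd_n=u_{n+1}$, and
$-T_n$ is monotone if $t_0\psi_1\le t_1\psi_0$. With $M_n=(\id+T_n)/\gamma$, we
obtain a non-convergent run of Algorithm~\ref{algo}.

If the third line of \eqref{eq:zstar} applies, take $t_0=\bar\sigma\omega$ and
$t_1=-\bar\sigma\kappa$, with $\bar\sigma$ as in the proof of Lemma~\ref{lem:thr}.
Then \eqref{eq:signs} holds, since $b/(2\kappa^2)<\bar\sigma<a/(2\omega^2)$. Moreover,
$t_j^2=(\zeta^*)^2+\bar\sigma\psi_j$ for $j=0,1$, so $\Gamma=(\zeta^*)^2$. This
proves the first assertion.

For the second, let $a>0$ and $\omega<\kappa$. If $\omega b>\kappa a$, take
$t_0=a/(\omega+\kappa)$ and $t_1=-b/(\omega+\kappa)$. Then
$\psi_j=(\omega-\kappa)t_j$, so \eqref{eq:signs} holds, $t_0\psi_1=t_1\psi_0$, and
$\Gamma=-t_0t_1=(\zeta^\sharp)^2$. If $\omega b\le\kappa a$, then
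$\zeta^\sharp=\zeta^*$ and $2b\omega^2\le2a\omega\kappa<a(\omega^2+\kappa^2)$, so
the first line of \eqref{eq:zstar} does not apply. For the second line we used
$T_n=-\zeta\,\id$. For the third,
$t_0\psi_1-t_1\psi_0=\bar\sigma(\kappa+\omega)(\omega b-\kappa a)/(\kappa-\omega)\le0$.
\end{proof}

\subsection{Necessity of square-summable increments}
The next result shows that irregular parameters can destroy convergence, however
small the inertia, the step-sizes, and $\zeta>0$ are.

\begin{teo}\label{teo:qv}
Let $\zeta\in\,]0,1[$, $\overline\alpha=\sup\alpha_n<1$, and $\inf\lambda_n>0$, and
let $(\gamma_n)$ lie in $[\underline\gamma,\overline\gamma]\subset\,]0,+\infty[$.
Suppose that one of $(\alpha_n)$ and $(\lambda_n)$ is constant, and that
$\sum_n\Delta_nf_n=+\infty$ for some non-increasing square-summable sequence
$(f_n)$. Then there exist an instance of Problem~\ref{pro:main} with $S=\id$,
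$C=0$, and $A$ bounded, linear, and skew, linear operators $M_n$ with
$\|T_n\|\le\zeta$ and $-T_n$ monotone, and initial points such that $(x_n)$ is
unbounded.
\end{teo}
\begin{proof}
We use the series $\theta_n=\sum_{k\ge n}\alpha_n\cdots\alpha_k$, as in \cite{AC}.
It is bounded and satisfies $\theta_n=\alpha_n(1+\theta_{n+1})$. Set
$\bar x_n=x_n+\theta_nv_n$, $\varpi_n=\lambda_n(1+\theta_{n+1})$, and
$\delta_n=\varpi_{n+1}-\varpi_n$. Every run satisfies
\begin{equation}\label{eq:bar}
\bar x_{n+1}=\bar x_n+\varpi_nd_n.
\end{equation}
If $(\alpha_n)$ is constant, then $\Delta_n\le|\delta_n|$. If
$\lambda_n\equiv\lambda$, the identity
\[
\theta_{n+1}-\theta_n=(\alpha_{n+1}-\alpha_n)(1+\theta_{n+2})
+\alpha_n(\theta_{n+2}-\theta_{n+1})
\]
gives $\lambda\Delta_n\le|\delta_{n-1}|+|\delta_n|$. In both cases
$\sum_{n\in I}|\delta_n|f_n=+\infty$, where $I$ is either the set of even integers
or the set of odd integers.

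First, run the algorithm in $\CC$ with $A=i\beta\,\id$ for some $\beta>0$, with
$C=T_n=0$, $u_0=0$, and $x_0=x_{-1}=1$. Then
$d_n=-i\gamma_n\beta y_n/(1+i\gamma_n\beta)$ and $\scal{d_n}{p_{n+1}}=0$. Let
$N\le+\infty$ be the first index with $|y_N|\notin[1/2,2]$. We have
$|d_n|\le2\overline\gamma\beta$ for $n<N$, and hence
$|v_n|\le4\overline\gamma\beta/(1-\overline\alpha)$ for $n\le N$. Thus there is $K$,
independent of $\beta$, such that $|\bar x_n-y_n|\le K\beta$ for $n\le N$ and
\[
(\forall n<N)\quad\big||\bar x_{n+1}|^2-|\bar x_n|^2\big|
=\big|2\varpi_n\scal{d_n}{\bar x_n-p_{n+1}}+\varpi_n^2|d_n|^2\big|\le K\beta^2.
\]
If $N$ is finite, then $1/2\le\big||y_N|-1\big|\le K\beta+KN\beta^2$. Fix $\varepsilon>0$
with $K(\varepsilon+\varepsilon^2)<1/2$ and $\overline\gamma\varepsilon\le1$. For
$\beta=\beta_j:=\varepsilon/\sqrt{j+1}$ we get $N>j$, and therefore
$|d_n|\ge\underline\gamma\beta_j/4$ for $n\le j$.

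Next, take the direct sum of these runs in $\mathcal G=\ell^2(\N;\CC)$, with
$A_0=\operatorname{diag}(i\beta_j)$, where the $j$th run is multiplied by
$((j+1)(f_j^2-f_{j+1}^2))^{1/2}$. The initial point has squared norm
$\sum_jf_j^2<+\infty$. The differences $d_n^0=p_{n+1}-y_n$ of this run satisfy
$\|d_n^0\|\ge\underline\gamma\varepsilon f_n/4$.

Finally, let $\H=\mathcal G\times\R$ and $A=A_0\times0$. Set $t_0=0$, and set
$t_{n+1}=\zeta\operatorname{sign}(\delta_n)\|d_n^0\|$ for $n\in I$ and $t_{n+1}=0$
otherwise. Define
\[
u_n=(0,t_n),\qquad d_n=(d_n^0,\,t_n-t_{n+1}).
\]
Generate $y_n$, $p_{n+1}=y_n+d_n$, and $x_{n+1}$ by the first and last lines of
\eqref{eq:algo}, starting from the above point with last coordinate $0$. Then
\eqref{eq:incl} holds and $\|u_{n+1}\|\le\zeta\|d_n\|$. Since $t_nt_{n+1}=0$, we
also have $\scal{u_{n+1}}{d_n}\le0$. By Lemma~\ref{lem:T}, this is a run of
Algorithm~\ref{algo} with operators $T_n$ as stated.

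By \eqref{eq:bar}, the last coordinate of $\bar x_n+\varpi_nu_n$ increases by
$\delta_nt_{n+1}$ at step $n$. It tends to $+\infty$, because
$\sum_n\delta_nt_{n+1}\ge\frac14\zeta\underline\gamma\varepsilon\sum_{n\in I}|\delta_n|f_n$.
If $(x_n)$ were bounded, then so would be $(\bar x_n)$, $(d_n)$, and $(u_n)$,
which is a contradiction.
\end{proof}

\begin{cor}\label{cor:iff}
Let $\zeta_n\equiv\zeta\in\,]0,1[$ and $\gamma_n\equiv\gamma$, and suppose that
$\sup\alpha_n<1$, $\inf\lambda_n>0$, and $\liminf\zeta_n^*>\zeta$. Suppose that one
of $(\alpha_n)$ and $(\lambda_n)$ is constant and that $(\Delta_n)$ is
non-increasing. Then Algorithm~\ref{algo} converges weakly for all instances of
Problem~\ref{pro:main}, all $\zeta$-Lipschitz $T_n$, and all initial points if and
only if $\sum_n\Delta_n^2<+\infty$.
\end{cor}
\begin{proof}
Sufficiency is Theorem~\ref{teo:main}. If $\sum_n\Delta_n^2=+\infty$, then by the
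Abel--Dini theorem $f_n=\Delta_n/\sum_{k\le n}\Delta_k^2$ satisfies the hypothesis
of Theorem~\ref{teo:qv}.
\end{proof}

\begin{rem}
In the setting of Corollary~\ref{cor:iff}, the choice
$\alpha_n=\alpha+\varepsilon(-1)^n(n+1)^{-q}$, with $\varepsilon>0$ and $q>0$,
guarantees convergence exactly when $q>1/2$. Theorem~\ref{teo:qv} with
$f_n=1/(n+1)$ also shows that, for constant $\lambda$, no non-constant periodic
inertia in $[0,1[$ guarantees convergence. Thus the single restart proposed in
\cite{RV} cannot be made periodic in this generality.
\end{rem}

\section{Particular Cases}\label{sec:pc}
For simplicity, the parameters in this section are constant.

\subsection{Inertia over the whole step-size range}
The following result answers the question of \cite{RV} on large step-sizes, as far
as convergence is concerned.

\begin{prop}
Let $\alpha\in[0,1[$. We have $\zeta^*(\alpha,\lambda,g)\ge(1-g)/2$ for every
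$g\in\,]0,1[$ if and only if
\begin{equation}\label{eq:full}
\lambda\le\frac{(1-\alpha)^2}{1-\alpha+2\alpha^2}.
\end{equation}
Hence convergence is guaranteed on the whole range $2\zeta+\gamma/(2\mu)<1$
exactly when \eqref{eq:full} holds.
\end{prop}
\begin{proof}
Set $r=a+g$, which does not depend on $g$. Then \eqref{eq:full} means $r\ge1$.
This is necessary, since $\zeta^*>0$ requires $r>g$. Conversely, assume
\eqref{eq:full}. We have $\kappa-r=4\lambda\alpha^2/((1-\alpha)^2(1+\alpha))$ and
$4\alpha^2/(1+\alpha)^2\le\alpha\le1-\alpha+\alpha^2$. Therefore
\[
(\kappa-r)^2+\omega^2\le
\frac{4\alpha^2(1-\alpha+\alpha^2)+(1-\alpha)^2}{(1-\alpha+2\alpha^2)^2}=1\le r^2.
\]
Let $t=(1-g)/2$ and $\sigma=t/\kappa$. Since $\kappa\ge r\ge1$, we have $a\ge2rt$
and $b\ge2\kappa t$. Hence $b\sigma-\kappa^2\sigma^2\ge t^2$ and
$a\sigma-\omega^2\sigma^2\ge t^2(2r\kappa-\omega^2)/\kappa^2\ge t^2$. By
\eqref{eq:maxmin}, $\zeta^*\ge t$. The last claim follows from
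Theorems~\ref{teo:main} and~\ref{teo:sharp}.
\end{proof}

\subsection{Forward-Backward}
If $T_n=0$ and $u_0=0$, then \eqref{eq:algo} is the relaxed and inertial FB.
Condition (i) becomes $a>0$, which is the known condition of \cite{AC}.

\subsection{Forward-Half-Reflected-Backward}
Let $A=\tilde A+B$ be maximally monotone, with $B$ $L_B$-Lipschitz. With $S=\id$
and $M_n=\id/\gamma-B$, the two middle lines of \eqref{eq:algo} become, for $n\ge1$,
\[
p_{n+1}=J_{\gamma\tilde A}\big(y_n-\gamma(By_n+Cy_n+Bp_n-By_{n-1})\big).
\]
This method converges weakly if $\gamma L_B<\zeta^*$, or if $B$ is monotone and
$\gamma L_B<\zeta^\sharp$. For $\lambda\ge1$, the first condition cannot be
enlarged beyond its boundary, because the example of Theorem~\ref{teo:sharp} has
this form with $B=-(\zeta/\gamma)\id$. Table~\ref{tab} compares the bounds.

\begin{table}[ht]\centering
\begin{tabular}{|c|c|c|c|c|c|}\hline
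&&\multicolumn{2}{c|}{general $T_n$}&\multicolumn{2}{c|}{$-T_n$ monotone}\\
$\alpha$&$\lambda$&\cite{RV}&$\zeta^*$&\cite{RV}&$\zeta^\sharp$\\\hline
0.2&1&0.205&0.210&0.205&0.298\\
0.1&1.4&0.062&0.100&0.073&0.168\\
0.2&1.3&0.023&0.035&0.027&0.098\\
0.5&0.3&0.168&0.463&0.168&0.463\\
0.5&0.25&0.212&0.483&0.212&0.483\\\hline
\end{tabular}
\medskip
\caption{Upper bounds on $\zeta$ for $\gamma/(2\mu)=0.1$.}\label{tab}
\end{table}

\subsection{Primal-Dual with Block-Triangular Resolvent}
Consider the method of \cite[Section~6.1]{MBG} with step-sizes $(\tau,\sigma)$, a
linear operator $L$, a monotone $L_B$-Lipschitz term, and a $\mu$-cocoercive term.
Suppose that $k=1-\sigma\tau\|L\|^2>0$. By \cite[Section~5.3]{RV}, it is an
instance of NFBM with $-T_n$ monotone, $\zeta=\tau L_B/k$, and $g=\tau/(2\mu k)$.
Its relaxed and inertial version \eqref{eq:algo} therefore converges weakly if
$\tau L_B/k<\zeta^\sharp(\alpha,\lambda,\tau/(2\mu k))$.

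\section{Conclusions}\label{sec:conc}
We have determined, up to its boundary, the parameter region on which the relaxed
and inertial NFBM is guaranteed to converge, and we have identified
square-summability of the increments as the sharp regularity condition on the
parameters. Three points are not settled here. We do not treat the boundary
$\zeta=\zeta^*$. When the operators $-T_n$ are monotone, we prove that
$\zeta^\sharp$ is exact only for $a>0$ and $\omega<\kappa$. Finally, the
multi-frequency examples and Theorem~\ref{teo:qv} use operators $M_n$ that depend
on $n$, as the framework of \cite{MBG,RV} permits, so a fixed $M$ might tolerate
more in those cases.

\end{document}
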